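\documentclass[11pt]{article}

\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open problem}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Good}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\Sam}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Adm}{\mathbb A}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\er}{\operatorname{er}}
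\newcommand{\WBm}{\mathrm{WB}_{\mathrm{meas}}}
\newcommand{\KWm}{\mathrm{KW}_{\mathrm{meas}}}

\title{Borel Envelopes at the Symmetrization Interface in VC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta recently showed that the ghost-gap bad events of a Borel-parameterized concept class are analytic, hence null-measurable, and that they can fail to be Borel. We prove that this failure can always be removed at no combinatorial cost. Every Borel-parameterized class on a Polish domain is contained in a Borel-parameterized class with the same growth function, VC dimension, and Littlestone dimension, whose bad events are all Borel and which has a Borel empirical risk minimizer. In finite VC dimension, the larger class satisfies the full measurability conditions of Krapp and Wirth, and its bad events can be made to agree almost everywhere with the original ones under any countably many prescribed measures. The main step is a basis theorem: a satisfiable Borel system of finite Boolean constraints has a Borel solution unless its solutions shatter a Cantor set. We also construct, in ZFC, a class of VC dimension one with a coanalytic parameter set and null-measurable bad events that has no such enlargement and no Borel PAC learner. The positive result extends to finite label sets and to real-valued classes of finite pseudo-dimension.
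\end{abstract}

\section{Introduction}

A binary concept class of finite VC dimension is learned by empirical risk minimization, provided that the class is sufficiently measurable \cite{VC,BEHW}. The proviso enters twice. The symmetrization argument integrates over the pairs of samples on which some hypothesis has a large gap between its two empirical errors, and the learner must choose a minimizing hypothesis as a function of the data. Measurability of each hypothesis is not enough. Answering a question of Pestov \cite{Pestov}, Campos, Fernandes, and Rodrigues recently gave a ZFC example of a class of Borel sets of VC dimension one with a consistent learner that is not PAC \cite{CFR}.

Two kinds of hypothesis are in use. The first is a measurable parameterization of the class, as in the work of Dudley and Pollard \cite{Dudley,Pollard}. It makes the relevant events analytic and yields universally measurable learners \cite{BHMHY,DHS}. The second asks directly for Borel objects. Krapp and Wirth assume that the suprema in the proof are measurable without completion \cite{KW}. Other recent papers assume that realizability of a finite pattern is a Borel condition \cite{HMPSW}, or that a jointly measurable empirical risk minimizer is given \cite{HS}. Gupta compared the two levels \cite{Gupta}. His bridge theorem states that the one-sided ghost-gap events of a Borel-parameterized class are analytic and therefore null-measurable. His separation theorem exhibits such a class for which one of these events is not Borel.

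This paper continues the bridge from analytic events back to Borel events. Given a Borel-parameterized class $\C$, we add a Borel family of hypotheses so that the realizable finite samples of the enlarged class form a Borel set, and so that a realizing hypothesis can be chosen in a Borel way. We call the result a \emph{Borel envelope} of $\C$. The growth function does not change, so every bound derived from it applies to the envelope with the same constants.

The argument has three steps. The samples realized by $\C$ form an analytic set, and the first reflection theorem places this set inside a Borel set $R$ obeying the same combinatorial bounds. Reflection produces samples but no hypotheses, and the difficulty is to find Borel hypotheses all of whose samples stay in $R$. We prove a basis theorem that supplies them, uniformly in the sample to be realized. The new hypotheses realize further samples, so we repeat the selection countably many times inside the same $R$. In outline,
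\begin{align*}
\text{analytic bad events}
&\Longrightarrow \text{Borel constraints with the same growth bound}\\
&\Longrightarrow \text{Borel selection of solutions}
\Longrightarrow \text{Borel envelope}.
\end{align*}

The descriptive-set-theoretic tools are classical and are stated in Appendix~\ref{app}. Their use follows the Gandy--Harrington method of \cite{HMS,HKL}. The idea that an irregular function in a pointwise compact set forces shattering comes from Bourgain, Fremlin, and Talagrand \cite{BFT,Talagrand}. The closest selection result known to us is due to Debs \cite{Debs}; we compare it with ours in Remark~\ref{rem:earlier}. To our knowledge, the basis theorem and the envelope theorem are new.

We establish the following results.
\begin{enumerate}[label=(\arabic*)]
\item Every class with analytic bad events has a Borel envelope with the same growth function and Littlestone dimension (Theorem~\ref{thm:main}).
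\item A satisfiable $\Pi^1_1$ system of finite Boolean constraints whose solutions shatter no Cantor set has a $\Delta^1_1$ solution (Theorem~\ref{thm:basis}).
\item For coanalytic parameter sets, the gap between null-measurable and Borel events can survive every enlargement of finite VC dimension (Theorem~\ref{thm:sep}).
\item Envelopes exist for the constructors of \cite{Gupta}, and have analogues for multiclass and real-valued prediction (Section~\ref{sec:closure}).
\item Every Borel-parameterized VC class lies in a class of the same dimension that is well-behaved in the sense of Krapp and Wirth and has a Borel empirical risk minimizer (Corollary~\ref{cor:KW}).
\end{enumerate}

There are two limits on the scope of these statements. The Borel conclusions concern the envelope, and by Gupta's example they cannot in general hold for $\C$ itself. In particular, our learner may output a hypothesis outside $\C$. Also, unlike the results of \cite{Gupta}, ours have not been formalized.

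\section{Setting and regularity notions}

Throughout, $\X$ is a nonempty Polish space and a class is a nonempty set $\C\subseteq\{0,1\}^\X$. It is \emph{Borel-parameterized} if $\C=\{e(\theta,\cdot):\theta\in\Theta\}$ for a standard Borel space $\Theta$ and a Borel map $e:\Theta\times\X\to\{0,1\}$. For a target $c$, an integer $m\ge1$, and $S,T\in\X^m$, put
\[
G_{\C,c,m}(S,T)=\max_{h\in\C}\frac1m\sum_{i=1}^m\bigl(\one[h(T_i)\ne c(T_i)]-\one[h(S_i)\ne c(S_i)]\bigr).
\]
The \emph{bad events} of $\C$ are the sets $E_{\C,c,m,\varepsilon}=\{G_{\C,c,m}\ge\varepsilon/2\}$, where $c$ is Borel, $m\ge1$, and $\varepsilon>0$.

\begin{definition}[Two levels of regularity]
We write $\WBm(\C)$ if each bad event is measurable in the completion of $\mu^{2m}$ for every Borel probability measure $\mu$ on $\X$. We write $\KWm(\C)$ if $G_{\C,c,m}$ is Borel for all Borel $c$ and all $m\ge1$.
\end{definition}

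The first condition is taken from \cite{Gupta}. The second is the condition $\mathrm{KW}$ of that paper, restricted to Borel targets. Without the restriction it would fail even for the class $\{0\}$ on $\R$. Gupta's separating class violates $\KWm$, since the target used there is $0$.

Let $\Z=\X\times\{0,1\}$, and let $\Sam=\bigsqcup_{n\ge0}\Z^n$ be the Polish space of labelled samples. We also write a sample as $(\bar x,\sigma)$ with $\bar x\in\X^n$ and $\sigma\in\{0,1\}^n$. A function $h$ \emph{realizes} it if $h(x_i)=\sigma_i$ for all $i$. The \emph{trace} $\Tr(\C)\subseteq\Sam$ is the set of samples realized by members of $\C$. For $R\subseteq\Sam$, let
\[
[R]=\{h\in\{0,1\}^\X:\text{every sample realized by $h$ lies in }R\}.
\]
This set is compact in the product topology, and $\C\subseteq[R]$ if and only if $\Tr(\C)\subseteq R$.

The trace determines the usual combinatorial parameters. The growth function $\pi_\C(n)$ is the maximum, over $\bar x\in\X^n$, of the number of $\sigma$ with $(\bar x,\sigma)\in\Tr(\C)$. The VC dimension is $\sup\{n:\pi_\C(n)=2^n\}$. The Littlestone dimension is the supremum of the depths of finite complete binary trees, with internal nodes labelled by points, all of whose branches lie in $\Tr(\C)$ when read as samples.

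\begin{definition}[Thinness]
A set $R\subseteq\Sam$ \emph{finitely shatters} $Y\subseteq\X$ if it contains every labelling of every nonempty tuple of distinct points of $Y$. It is \emph{thin} if it finitely shatters no homeomorphic copy of the Cantor set. A class is thin if its trace is thin.
\end{definition}

Every class of finite VC dimension is thin. So is every universal Glivenko--Cantelli class, because a nonatomic measure on a finitely shattered Cantor set makes $G_{\C,0,m}=1$ almost surely for all $m$.

\begin{definition}[Borel envelope]
A class $\C^+$ is a \emph{Borel envelope} of $\C$ if $\Tr(\C^+)$ is Borel and there is a Borel map $(s,x)\mapsto L_s(x)$ from $\Tr(\C^+)\times\X$ to $\{0,1\}$ such that each $L_s$ realizes $s$ and
\[
\C^+=\C\cup\{L_s:s\in\Tr(\C^+)\}.
\]
We call $L$ the \emph{selector}.
\end{definition}

A \emph{Borel learner} is a Borel map $\mathsf A:\Sam\times\X\to\{0,1\}$. It is an \emph{empirical risk minimizer} for $\HH$ if, for every $s$, the function $\mathsf A(s,\cdot)$ belongs to $\HH$ and makes the fewest mistakes on $s$ among members of $\HH$.

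\begin{proposition}[Trace interface]\label{prop:trace}
Let $\C$ be a class on $\X$.
\begin{enumerate}[label=(\alph*)]
\item $\Tr(\C)$ is Borel, analytic, or coanalytic if and only if all bad events of $\C$ are Borel, analytic, or coanalytic, respectively. Moreover, $\KWm(\C)$ holds if and only if $\Tr(\C)$ is Borel.
\item If $\C$ is Borel-parameterized, then $\Tr(\C)$ is analytic and every Borel envelope of $\C$ is Borel-parameterized.
\item Every Borel envelope satisfies $\KWm$ and has a Borel empirical risk minimizer.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $\Gamma$ be one of the three pointclasses, and suppose $\Tr(\C)\in\Gamma$. For real $t$, a pair $p\in\X^{2m}$ satisfies $G_{\C,c,m}(p)\ge t$ exactly when some $\sigma\in\{0,1\}^{2m}$ has $(p,\sigma)\in\Tr(\C)$ and has gap at least $t$ against $c$ on $p$. The latter requirement is Borel in $p$. Hence every superlevel set of $G_{\C,c,m}$ is in $\Gamma$.

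Conversely, suppose all bad events are in $\Gamma$. The event $E_{\C,0,m,2}$ consists of the pairs $(S,T)$ such that some $h\in\C$ is $0$ on $S$ and $1$ on $T$. By repeating entries to equalize lengths, we see that the samples in $\Tr(\C)$ that use both labels form a set in $\Gamma$. Now fix $x_0\in\X$. A nonempty sample $s$ with constant label $b$ is in $\Tr(\C)$ exactly when $s^\frown(x_0,1-b)$ or $s^\frown(x_0,b)$ is. The first of these uses both labels. For the second, let $c$ equal $b$ at $x_0$ and $1-b$ elsewhere, and let $T\in\X^k$ list the points of $s$ other than $x_0$. If $k\ge1$, the condition is $((x_0,\dots,x_0),T)\in E_{\C,c,k,2}$. If $k=0$, it depends only on $b$. Thus $\Tr(\C)\in\Gamma$. The two directions together also give the statement about $\KWm$.

For (b), the trace is the projection of the Borel set of pairs $(\theta,s)$ such that $e(\theta,\cdot)$ realizes $s$. An envelope is parameterized by $\Theta\sqcup\Tr(\C^+)$.

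For (c), the first assertion follows from (a). Given $(\bar x,\bar y)\in\Sam$, consider the labellings $\sigma$ with $(\bar x,\sigma)\in\Tr(\C^+)$. Choose the lexicographically first one at minimal Hamming distance from $\bar y$, and output $L_{(\bar x,\sigma)}$. This is a Borel empirical risk minimizer.
\end{proof}

\section{The analytic--Borel bridge}

\begin{theorem}[Borel envelope]\label{thm:main}
Let $\X$ be Polish and let $\C$ be a class whose bad events are analytic, for instance any Borel-parameterized class.
\begin{enumerate}[label=(\alph*)]
\item $\C$ has a Borel envelope $\C^+$ with the same growth function, VC dimension, and Littlestone dimension.
\item Suppose $\C$ is thin, as it is when its VC dimension is finite. For any Borel set $R_0\supseteq\Tr(\C)$, the envelope in (a) can be chosen thin and with $\Tr(\C^+)\subseteq R_0$.
\item In (b), let finite Borel measures $\nu_j$ on $\X^{2m_j}$, $j\in\N$, also be given. The envelope can be chosen so that, for each $j$ and outside a $\nu_j$-null set, $G_{\C^+,c,m_j}=G_{\C,c,m_j}$ for all targets $c$.
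\end{enumerate}
In each case $\C^+$ satisfies $\KWm$ and has a Borel empirical risk minimizer, and it is Borel-parameterized if $\C$ is.
\end{theorem}

The proof occupies the rest of the section. Until its final step we take $\X=\N^\N$. The letter $z$ denotes an oracle in $\N^\N$, and $\tau_n$ is the Gandy--Harrington topology on $\X^n$, generated by the $\Sigma^1_1(z)$ sets. The labels (F1)--(F5) refer to Appendix~\ref{app}.

\subsection{A basis theorem for thin constraint systems}

\begin{theorem}[Basis theorem]\label{thm:basis}
Let $R\subseteq\Sam$ be $\Pi^1_1(z)$. If $\K=[R]$ is nonempty and thin, then it has a $\Delta^1_1(z)$ member.
\end{theorem}

We use two lemmas. The first says that every member of $\K$, definable or not, is locally constant up to a meager set.

\begin{lemma}\label{lem:local}
Let $R$ be $\Pi^1_1(z)$ and $\K=[R]$.
\begin{enumerate}[label=(\alph*)]
\item $\Tr(\K)$ is $\Pi^1_1(z)$.
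\item Suppose $\K$ is thin, $h\in\K$, and $W\subseteq\X$ is a nonempty $\Sigma^1_1(z)$ set. There are a nonempty $\Sigma^1_1(z)$ set $V\subseteq W$ and $b\in\{0,1\}$ such that $\{y\in V:h(y)\ne b\}$ is $\tau_1$-meager.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), compactness of $\{0,1\}^\X$ shows that $s\in\Tr(\K)$ if and only if every finite tuple $\bar x$ has a labelling $\sigma$ with two properties: $s^\frown(\bar x,\sigma)$ gives no point both labels, and every sample whose entries occur in $s^\frown(\bar x,\sigma)$ belongs to $R$. Apart from the universal quantifier over $\bar x$, all quantifiers here range over integers. The condition is therefore $\Pi^1_1(z)$.

For (b), use (F3) to choose a nonempty $\tau_1$-open set $Y\subseteq W$ that is Polish in the topology $\tau_1$. Suppose the conclusion fails. Then both sets $H_b=\{y\in Y:h(y)=b\}$ are nonmeager in every nonempty open subset of $Y$. In particular, $Y$ has no isolated points.

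Give $Y^n$ the product topology. For $\sigma\in\{0,1\}^n$, the set
\[
O_\sigma=\{\bar y\in Y^n:(\bar y,\sigma)\in\Tr(\K)\}
\]
is coanalytic by (a), so it has the Baire property. It contains $\prod_iH_{\sigma_i}$, which is nonmeager in every nonempty open box by the Kuratowski--Ulam theorem. Hence $O_\sigma$ is comeager. Mycielski's theorem gives a Cantor set in $Y$ whose tuples of distinct points lie in all the sets $O_\sigma$ of the corresponding length. By compactness it is also a Cantor set in the original topology of $\X$. This contradicts thinness.
\end{proof}

The second lemma is a definable form of Zorn's lemma for subsets of $\N$. The relation $J$ will let us cover each chosen $\Sigma^1_1(z)$ set by a chosen $\Delta^1_1(z)$ set.

\begin{lemma}\label{lem:max}
Let $\Good$ be a $\Pi^1_1(z)$ family of finite subsets of $\N$ with $\emptyset\in\Good$. Call $N\subseteq\N$ \emph{good} if all its finite subsets belong to $\Good$. Let $J\subseteq\N^2$ be $\Pi^1_1(z)$, and assume:
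\begin{enumerate}[label=(\roman*)]
\item $J(n,k)$ implies $J(k,k)$;
\item if $N$ is good and $\Delta^1_1(z)$, and $n\in N$, then there is $k$ such that $J(n,k)$ holds and $N\cup\{k\}$ is good.
\end{enumerate}
Then there is a $\Pi^1_1(z)$ set $M$, maximal among all good sets, such that each $n\in M$ satisfies $J(n,k)$ for some $k\in M$.
\end{lemma}

\begin{proof}
Work over the admissible set $\Adm=\mathrm L_\kappa[z]$ of (F4), where $\kappa=\omega_1^z$. Fix a $\Sigma_1$ definition of $\Good$ over $\Adm$, and let $\Good_\alpha$ consist of the members of $\Good$ with a witness in $\mathrm L_\alpha[z]$. The sets $\Good_\alpha$, $\alpha<\kappa$, belong to $\Adm$ and increase to $\Good$, and $\alpha\mapsto\Good_\alpha$ is a $\Sigma_1$ function.

By $\Sigma_1$ collection, a set $N\in\Adm$ is good exactly when all its finite subsets lie in a single $\Good_\alpha$. Thus goodness is a $\Sigma_1$ property of members of $\Adm$, and the least such $\alpha$ is a partial $\Sigma_1$ function $\beta(N)$. By (ii) and $\Sigma_1$ uniformization, there is a partial $\Sigma_1$ function $k(N,n)$, defined for all good $N\in\Adm$ and $n\in N$, that returns a number as in (ii).

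Define increasing sets $M_\alpha$ for $\alpha<\kappa$. Start with $M_0=\emptyset$ and take unions at limit stages. Say that $n$ is \emph{ready at $\alpha$} if $n\notin M_\alpha$ and every finite subset of $M_\alpha\cup\{n\}$ lies in $\Good_\alpha$. If no number is ready, put $M_{\alpha+1}=M_\alpha$. Otherwise let $n$ be the least ready number, and put
\[
N=M_\alpha\cup\{n\},\qquad M_{\alpha+1}=N\cup\{k(N,n)\}.
\]
Readiness is a bounded condition on $M_\alpha$ and $\Good_\alpha$, and it guarantees that $k(N,n)$ is defined. So this is a $\Sigma_1$ recursion: each $M_\alpha$ is in $\Adm$ and $\alpha\mapsto M_\alpha$ is $\Sigma_1$. The union $M=\bigcup_{\alpha<\kappa}M_\alpha$ is therefore $\Pi^1_1(z)$. It is good because every $M_\alpha$ is good. The assertion about $J$ follows from the construction and (i).

Suppose that $n\notin M$ and $M\cup\{n\}$ is good. Choose $\alpha_0<\kappa$ with $M\cap\{0,\dots,n\}\subseteq M_{\alpha_0}$, and set
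\[
\alpha_{j+1}=\max\{\alpha_j+1,\ \beta(M_{\alpha_j}\cup\{n\})\}.
\]
The sequence $(\alpha_j)_{j\in\N}$ is $\Sigma_1$, so $\lambda=\sup_j\alpha_j<\kappa$. Each finite subset of $M_\lambda\cup\{n\}$ is contained in some $M_{\alpha_j}\cup\{n\}$, and hence belongs to $\Good_\lambda$. Thus $n$ is ready at $\lambda$, and some $n'\le n$ lies in $M_{\lambda+1}\setminus M_\lambda$. This contradicts the choice of $\alpha_0$. So $M$ is maximal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
Call $U\subseteq\Z$ \emph{consistent} if every sample with entries in $U$ lies in $\Tr(\K)$. By compactness, this means that $U$ is contained in the graph of a member of $\K$. By Lemma~\ref{lem:local}(a), consistency is $\Pi^1_1(z)$ on $\Sigma^1_1(z)$ in the sense of (F2).

Take the coding $P_n,Q_n,D$ of (F1), suppressing $z$, and write $P_N=\bigcup_{n\in N}P_n$. Let $\Good$ be the family of finite $u\subseteq\N$ for which $P_u$ is consistent. Then $\emptyset\in\Good$ because $\K\ne\emptyset$, and $N$ is good exactly when $P_N$ is consistent. Define
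\[
J(n,k)\iff k\in D\ \text{ and }\ P_n\subseteq Q_k.
\]
Both $\Good$ and $J$ are $\Pi^1_1(z)$, and hypothesis (i) of Lemma~\ref{lem:max} holds. If $N$ is good and $\Delta^1_1(z)$, then $P_N$ is a consistent $\Sigma^1_1(z)$ set. By (F2), it is contained in a consistent set $P_k=Q_k$ with $k\in D$. This verifies hypothesis (ii).

Let $M$ be given by Lemma~\ref{lem:max}. The consistent set
\[
P_M=\bigcup_{k\in M\cap D}Q_k
\]
is $\Pi^1_1(z)$. Hence the set of points it leaves unlabelled,
\[
W=\{x:(x,0)\notin P_M\text{ and }(x,1)\notin P_M\},
\]
is $\Sigma^1_1(z)$. We show that $W$ is empty.

Suppose not. Choose $h\in\K$ whose graph contains $P_M$, and take $V\subseteq W$ and $b$ from Lemma~\ref{lem:local}(b). We claim that $P_M\cup(V\times\{b\})$ is consistent. If it is not, there are $n_1,\dots,n_r\in M$, labels $b_1,\dots,b_r$, and $l\ge1$ for which some tuple $(x_1,\dots,x_r,y_1,\dots,y_l)$ satisfies
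\begin{gather*}
(x_i,b_i)\in P_{n_i}\quad(i\le r),\qquad y_j\in V\quad(j\le l),\\
\bigl((x_1,b_1),\dots,(x_r,b_r),(y_1,b),\dots,(y_l,b)\bigr)\notin\Tr(\K).
\end{gather*}
The set $O$ of all such tuples is $\Sigma^1_1(z)$, so it is a nonempty $\tau_{r+l}$-open set. The coordinate projections to $(\X,\tau_1)$ are continuous and open, so they pull meager sets back to meager sets. Since $\tau_{r+l}$ is a Baire topology, some tuple in $O$ has $h(y_j)=b$ for all $j$. It also has $h(x_i)=b_i$ for all $i$, because the graph of $h$ contains $P_M$. Then $h$ realizes a sample outside $\Tr(\K)$, which is impossible. This proves the claim.

Now $V\times\{b\}=P_n$ for some $n$, and maximality gives $n\in M$. This contradicts $\emptyset\ne V\subseteq W$. Hence $W=\emptyset$, and $P_M$ is the graph of a member of $\K$. This graph is $\Pi^1_1(z)$. So is its complement, which is obtained by flipping the label.
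\end{proof}

\subsection{Selection and reflection}

\begin{lemma}[Borel selection]\label{lem:select}
Let $R$ be Borel, let $\K=[R]$ be thin, and let $A\subseteq\Tr(\K)$ be analytic. There are a Borel set $B$ with $A\subseteq B\subseteq\Tr(\K)$ and a Borel map $L:B\times\X\to\{0,1\}$ such that each $L_s$ belongs to $\K$ and realizes $s$.
\end{lemma}

\begin{proof}
Fix $z$ such that $R$ is $\Delta^1_1(z)$. For $s\in\Sam$, let $z_s$ be an oracle that codes the pair $(z,s)$ recursively. Let $U_k$ be the set of $s$ such that:
\begin{enumerate}[label=(\roman*)]
\item $k\in D^{z_s}$, and every entry of $s$ lies in $Q^{z_s}_k$;
\item for every $x\in\X$, at least one of $(x,0)$ and $(x,1)$ lies in $Q^{z_s}_k$;
\item every sample with entries in $P^{z_s}_k$ lies in $\Tr(\K)$.
\end{enumerate}
Each $U_k$ is coanalytic. The conditions say that $k$ is a $\Delta^1_1(z_s)$ code for the graph of a member of $\K$ realizing $s$.

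If $s\in\Tr(\K)$, the members of $\K$ realizing $s$ form a nonempty thin class. This class equals $[R_s]$, where $R_s$ is the $\Delta^1_1(z_s)$ set of samples in $R$ that contradict no entry of $s$. Theorem~\ref{thm:basis} now gives $\bigcup_kU_k=\Tr(\K)$.

By Novikov separation, there are Borel sets $B_k\subseteq U_k$ covering $A$, and we may make them disjoint. Put $B=\bigcup_kB_k$. For $s\in B_k$, let $L_s$ be the function with graph $P^{z_s}_k=Q^{z_s}_k$. The set $\{(s,x):L_s(x)=1\}$ is both analytic and coanalytic, hence Borel.
\end{proof}

\begin{lemma}[Borel constraints]\label{lem:reflect}
Suppose $\Tr(\C)$ is analytic and thin, and $R_0\supseteq\Tr(\C)$ is Borel. There is a thin Borel set $R$ with $\Tr(\C)\subseteq R\subseteq R_0$ such that $[R]$ has the same growth function and Littlestone dimension as $\C$.
\end{lemma}

\begin{proof}
Consider the following conditions on a set $R\subseteq\Sam$.
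\begin{enumerate}[label=(\roman*)]
\item $R\subseteq R_0$.
\item For every $n$ and $\bar x\in\X^n$, at most $\pi_\C(n)$ labellings $\sigma$ have $(\bar x,\sigma)\in R$.
\item If $\C$ has finite Littlestone dimension $\ell$, no point-labelled complete binary tree of depth $\ell+1$ has all its branches in $R$.
\item $R$ is thin.
\end{enumerate}
The set $\Tr(\C)$ satisfies them. Any Borel superset that satisfies them proves the lemma, since then $\C\subseteq[R]$ and $\Tr([R])\subseteq R$. By (F2), it suffices to show that, for a Polish space $Y$ and an analytic set $U\subseteq Y\times\Sam$, the set of $y$ for which $U_y$ violates one of the conditions is analytic. For (i)--(iii), a violation is witnessed by finitely many members of $U_y$ standing in a Borel relation, so this is immediate.

For (iv), write $U$ as the projection of a closed set $F\subseteq Y\times\Sam\times\N^\N$. Let $I_n\subseteq(2^\N)^n$ be the set of tuples of distinct points. We claim that $U_y$ is not thin if and only if there are a continuous injection $f:2^\N\to\X$ and continuous maps $g_\sigma:I_n\to\N^\N$, for $n\ge1$ and $\sigma\in\{0,1\}^n$, such that
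\begin{equation}\label{eq:witness}
\bigl(y,(f(\bar t),\sigma),g_\sigma(\bar t)\bigr)\in F
\qquad\text{for all $n$, all $\sigma\in\{0,1\}^n$, and all $\bar t\in I_n$}.
\end{equation}
Here $f$ acts coordinatewise. Such maps show that $U_y$ finitely shatters $f(2^\N)$. Conversely, if $U_y$ finitely shatters $f(2^\N)$, Jankov--von Neumann uniformization gives Baire measurable maps $g_\sigma$ satisfying \eqref{eq:witness}. Each has a continuous restriction to a comeager subset of $(2^\N)^n$. By Mycielski's theorem, there is a Cantor subset of $2^\N$ whose tuples of distinct points lie in these comeager sets. Reparameterizing by that subset proves the claim.

Each $I_n$ is a countable disjoint union of compact open sets. The families $(f,(g_\sigma))$ of continuous maps therefore form a Polish space under uniform convergence on compact sets. Injectivity of $f$ is a $G_\delta$ condition, and \eqref{eq:witness} is closed in $(y,f,(g_\sigma))$. Hence $\{y:U_y\text{ is not thin}\}$ is analytic.
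\end{proof}

\subsection{Construction of the envelope}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:trace}, $\Tr(\C)$ is analytic, and the last sentence of the theorem holds for any envelope.

If $\C$ is not thin, only (a) is at issue. In that case $\pi_\C(n)=2^n$ and both dimensions are infinite. For each sample $s$ that gives no point both labels, let $L_s$ be the indicator of the points labelled $1$. Adding these functions to $\C$ proves (a).

Assume from now on that $\C$ is thin; for (a) alone, take $R_0=\Sam$. If $\X$ is countable, then so is $\Sam$, and $\C$ is its own envelope. Otherwise, identify $\X$ with $\N^\N$ by a Borel isomorphism. This preserves thinness, because every uncountable Borel set contains a Cantor set.

Take $R$ from Lemma~\ref{lem:reflect} and put $\K=[R]$. Set $A_0=\Tr(\C)$. Given an analytic set $A_n\subseteq\Tr(\K)$, apply Lemma~\ref{lem:select} to obtain a Borel set $B_n\supseteq A_n$ and a Borel map $L^n$ on $B_n\times\X$. Let
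\[
A_{n+1}=\Tr(\{L^n_s:s\in B_n\}).
\]
This set is analytic, and $A_n\subseteq B_n\subseteq A_{n+1}\subseteq\Tr(\K)$. Thus
\[
B=\bigcup_nA_n=\bigcup_nB_n
\]
is Borel. For $s\in B$, put $L_s=L^n_s$, where $n$ is least with $s\in B_n$. The map $L$ is Borel. Define $\C^+=\C\cup\{L_s:s\in B\}$.

Every sample realized by a member of $\C^+$ lies in some $A_n$, and every $s\in B$ is realized by $L_s$. Hence $\Tr(\C^+)=B$, and $\C^+$ is a Borel envelope. Since $\C\subseteq\C^+\subseteq[R]$, parts (a) and (b) follow from Lemma~\ref{lem:reflect}.

For (c), each set $Y_\sigma=\{\bar x:(\bar x,\sigma)\in\Tr(\C)\}$ is analytic and hence universally measurable. Choose a Borel set $Y'_\sigma\supseteq Y_\sigma$ such that $Y'_\sigma\setminus Y_\sigma$ is $\nu_j$-null whenever $2m_j=|\sigma|$. Apply (b) with $R_0\cap\{(\bar x,\sigma):\bar x\in Y'_\sigma\}$. The classes $\C$ and $\C^+$ then induce the same labellings on $\nu_j$-almost every tuple, so their gap maps agree there for all targets.
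\end{proof}

\begin{remark}[Relation to earlier selection theorems]\label{rem:earlier}
Jankov--von Neumann uniformization selects a member of $\C$ itself, but the selection is in general only universally measurable. Brown and Purves obtain Borel minimizers under $\sigma$-compactness and semicontinuity assumptions in the parameter \cite{BP}. Debs's theorem selects, in a Borel way, pointwise convergent subsequences from a Borel family of sequences of continuous functions, each relatively compact in the Borel functions \cite{Debs}; see \cite[Theorem~2]{Dodos} for this formulation. It starts from a dense sequence of Borel functions. In Theorem~\ref{thm:basis}, the compact set need not be separable, and no Borel member is given in advance. Thornton studies when satisfiability implies Borel satisfiability in terms of a finite constraint template \cite{Thornton}. Our hypothesis concerns the solution set instead, and allows arbitrary finite constraints.
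\end{remark}

\section{A separation that survives enlargement}

Gupta's separating class consists of $0$ and the singletons of an analytic non-Borel subset of $\R$. Adding the remaining singletons gives a Borel envelope, and Theorem~\ref{thm:main} shows that every analytic example can be repaired. We now show that a coanalytic example can be beyond repair, even if any finite increase of the VC dimension is allowed.

\begin{theorem}[Coanalytic separation]\label{thm:sep}
On $\X=2^\N\times\N\times\N$ there is a class $\C_*$, given by a Borel evaluator restricted to a coanalytic parameter set, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\C_*$ has VC dimension one and its bad events are coanalytic. In particular, it satisfies $\WBm$.
\item For every Borel learner and every $m\ge1$, there are a target in $\C_*$ and a finitely supported distribution on which the learner's expected error from $m$ examples is at least $1/4$.
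\item No class $\HH\supseteq\C_*$ of finite VC dimension has all its bad events analytic. In particular, no such class satisfies $\KWm$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply the usual no-free-lunch argument to all Borel learners at once. By the boldface part of (F1), there are a coanalytic set $I\subseteq2^\N$, an analytic set $P$, and a coanalytic set $Q$ such that $P_a=Q_a$ for $a\in I$, and these sections list all Borel subsets of $\Sam\times\X$. For $a\in I$, let $\mathsf A_a$ be the indicator of $P_a$.

For $m\ge1$, let $\mu_{a,m}$ be uniform on $\{(a,m,i):i<2m\}$. For $\sigma\in\{0,1\}^{2m}$, let $c_{a,m,\sigma}$ be the indicator of $\{(a,m,i):i<2m,\ \sigma_i=1\}$. This is a Borel evaluator in $(a,m,\sigma)$. For $a\in I$, let $r(a,m,\sigma)$ be the expected error of $\mathsf A_a$ from $m$ examples with this target and distribution. A test point is absent from the training sample with probability at least $1/2$. If $\sigma$ is uniformly random, the label of such a point is a fair bit independent of the prediction. Hence $r(a,m,\sigma)\ge1/4$ for some $\sigma$.

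Let $\Theta_*$ consist of the triples $(a,m,\sigma)$ with $a\in I$ and $\sigma$ lexicographically first such that $r(a,m,\sigma)\ge1/4$. Fix $m$ and $\sigma$. For $a\in I$, this requirement is a finite Boolean combination of statements $\mathsf A_a(s,x)=1$, where $s$ and $x$ depend continuously on $a$. Put it in disjunctive normal form, and express positive literals by membership in $Q_a$ and negative literals by nonmembership in $P_a$. This shows that $\Theta_*$ is coanalytic. Adding one parameter for the zero function, define
\[
\C_*=\{0\}\cup\{c_\theta:\theta\in\Theta_*\}.
\]
Part (b) holds by construction.

Distinct members of $\C_*$ have disjoint supports, so no pair is shattered. By (b), applied to the zero learner, $\C_*\ne\{0\}$. Thus the VC dimension is one. A sample is in $\Tr(\C_*)$ if and only if either all its labels are $0$, or it has an entry $((a,m,i),1)$ and is realized by $c_{a,m,\sigma}$ for some $\sigma$ with $(a,m,\sigma)\in\Theta_*$. The existential quantifiers range over finite sets, so the trace is coanalytic. Proposition~\ref{prop:trace} and universal measurability of coanalytic sets give (a).

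For (c), suppose that $\HH\supseteq\C_*$ has finite VC dimension and analytic bad events. Take an envelope $\HH^+$ from Theorem~\ref{thm:main}. Its selector, extended by $0$, is a Borel learner that returns a consistent member of $\HH^+$ on every sample in $\Tr(\C_*)$. On finitely supported distributions the bound for consistent learners \cite{BEHW} needs no measurability hypothesis. The expected error therefore tends to $0$ uniformly over such distributions and over targets in $\C_*$. This contradicts (b).
\end{proof}

The thinness hypothesis in Theorem~\ref{thm:main}(b) cannot be omitted either.

\begin{proposition}\label{prop:thin}
There are a Borel-parameterized class $\C$ and a Borel set $R_0\supseteq\Tr(\C)$ such that no class $\HH$ of Borel functions with $\Tr(\C)\subseteq\Tr(\HH)\subseteq R_0$ has Borel trace.
\end{proposition}

\begin{proof}
Let $g:\N^\N\to\R$ be continuous with non-Borel range. For $t\in\N^n$, let $F_t$ be the closure of $\{g(\theta):\theta|n=t\}$. On $\X=\R\times\N\times\mathcal P(\N)$, let $\C$ consist of the functions
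\[
c_\theta(a,i,U)=\one[a=g(\theta)\text{ and }\theta(i)\in U],\qquad\theta\in\N^\N.
\]
Write $x_a=(a,0,\N)$. Put $s$ in $R_0$ if, for every entry of the form $(x_a,1)$ and every $n$, there is $t\in\N^n$ such that $a\in F_t$ and every entry $((a,i,U),b)$ with $i<n$ has $b=\one[t(i)\in U]$. This set is Borel and contains $\Tr(\C)$.

Suppose $h\in[R_0]$ is Borel and $h(x_a)=1$. For each $i$, the family $\{U:h(a,i,U)=1\}$ agrees with a principal ultrafilter on any finitely many sets, so it is an ultrafilter. Nonprincipal ultrafilters lack the Baire property, so it is generated by a number $\theta(i)$. Apply the definition of $R_0$ to the sample with entries $(x_a,1)$ and $((a,i,\{\theta(i)\}),1)$ for $i<n$. It gives $a\in F_{\theta|n}$ for every $n$, and hence $a=g(\theta)$ by continuity.

Consequently, for $\HH$ as in the statement, the set of $a$ for which the one-entry sample $(x_a,1)$ lies in $\Tr(\HH)$ is exactly the range of $g$. So $\Tr(\HH)$ is not Borel.
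\end{proof}

\section{Envelopes under concept-class constructors}\label{sec:closure}

\subsection{Patching, interpolation, and amalgamation}

In \cite[Section~5]{Gupta}, patching, fixed and countable interpolation, and fiber-product amalgamation are shown to yield $\WBm$. Each proof exhibits a Borel parameterization of the resulting class. Theorem~\ref{thm:main} therefore applies to every nonempty class built by these operations. Such a class has an envelope with the same growth function, Borel bad events, and a Borel empirical risk minimizer.

\subsection{Multiclass and real-valued labels}

Gupta asks for an analogue of the bridge beyond binary labels. The freedom to prescribe $R_0$ gives one. The \emph{pseudo-dimension} of a class $\F$ of real-valued functions is the VC dimension of the family of sets $\{(x,t):t<f(x)\}$, $f\in\F$.

\begin{theorem}[Real-valued envelopes]\label{thm:real}
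Let $Y\subseteq[0,1]$ be compact, and let $\F$ be a Borel-parameterized class of functions $\X\to Y$ of pseudo-dimension $d<\infty$. There is a Borel-parameterized class $\F^+\supseteq\F$ of $Y$-valued functions, of pseudo-dimension $d$, such that
\[
(\bar x,\bar y)\mapsto\sup_{f\in\F^+}\varphi(f(\bar x),\bar y)
\]
is Borel for every $n$ and every continuous $\varphi:Y^n\times Y^n\to\R$. If $Y$ is finite, then $\F^+$ also has a Borel empirical risk minimizer.
\end{theorem}

\begin{proof}
Give $\mathbb Q$ the discrete topology. Let $\C$ consist of the functions $(x,q)\mapsto\one[q<f(x)]$ on $\X\times\mathbb Q$, for $f\in\F$. This class is Borel-parameterized and has VC dimension at most $d$. Let $R_0$ be the set of samples whose entries over each single $x$ agree with $q\mapsto\one[q<y]$ for some $y\in Y$. Membership depends only on the rationals, the labels, and the equalities among the $x$-coordinates, so $R_0$ is Borel. Theorem~\ref{thm:main} gives an envelope $\C^+\subseteq[R_0]$ of VC dimension at most $d$.

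For $h\in\C^+$, the function $h(x,\cdot)$ is nonincreasing, equals $1$ below $0$, and equals $0$ above $1$. Put $f_h(x)=\sup\{q:h(x,q)=1\}$. If $p<f_h(x)<q$ with $p,q$ rational, then $(p,q]$ meets $Y$. Since $Y$ is closed, $f_h(x)\in Y$. The class $\F^+=\{f_h:h\in\C^+\}$ is Borel-parameterized and contains $\F$.

Suppose that $2^k$ functions $f_h$ shatter the pairs $(x_i,t_i)$, $i\le k$. Choose a rational $q_i>t_i$ below each of the finitely many values $f_h(x_i)$ that exceed $t_i$. For these functions, $h(x_i,q_i)=\one[t_i<f_h(x_i)]$. Thus $\C^+$ shatters $k$ points, and $k\le d$.

Let $I_1,\dots,I_n$ be open intervals. Some $f\in\F^+$ has $f(\bar x)\in\prod_iI_i$ if and only if there are rationals $p_i<q_i$ in $I_i$ such that the sample with entries
\begin{equation}\label{eq:bracket}
((x_i,p_i),1),\quad((x_i,q_i),0)\qquad(i\le n)
\end{equation}
belongs to $\Tr(\C^+)$. This is a Borel condition on $\bar x$. Hence the closure of $\{f(\bar x):f\in\F^+\}$ is a Borel function of $\bar x$ with values in the space of nonempty compact subsets of $Y^n$. The maximum of $\varphi(\cdot,\bar y)$ over a compact set is jointly continuous in the set and in $\bar y$, so the supremum in the statement is Borel.

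If $Y$ is finite, fix for each label $y$ rationals $p<y<q$ with $[p,q]\cap Y=\{y\}$. With these choices, $f_h$ realizes a $Y$-labelled sample exactly when $h$ realizes the corresponding sample \eqref{eq:bracket}. The construction in Proposition~\ref{prop:trace}(c) then gives a Borel empirical risk minimizer.
\end{proof}

\section{Consequences for the symmetrization route}

For a Borel distribution $\rho$ on $\Z$, let $\er_\rho(h)=\rho\{(x,y):h(x)\ne y\}$, and let $\er_s(h)$ be the empirical error on a sample $s$. For a class $\HH$ of Borel functions and $s,s'\in\Z^m$, put
\[
U_{m,\rho}(s)=\sup_{h\in\HH}|\er_\rho(h)-\er_s(h)|,\qquad
V_m(s,s')=\sup_{h\in\HH}|\er_{s'}(h)-\er_s(h)|.
\]
With the Borel $\sigma$-algebra and the set of all Borel distributions, $\HH$ is \emph{well-behaved} in the sense of Krapp and Wirth \cite[Section~3]{KW} if there is $m_0$ such that these maps are Borel for all $m\ge m_0$ and all $\rho$. This condition involves true errors as well as finite traces.

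\begin{corollary}[Borel agnostic learning]\label{cor:KW}
Let $\C$ be Borel-parameterized with VC dimension $d<\infty$, and let $\C^+$ be a Borel envelope of the same dimension. For $\HH=\C^+$, the maps $U_{m,\rho}$ and $V_m$ are Borel for all $m\ge1$ and all $\rho$. The Borel empirical risk minimizer $\mathsf A$ of $\C^+$ satisfies
\[
\mathbb E_{s\sim\rho^m}\,\er_\rho(\mathsf A(s,\cdot))\le\inf_{h\in\C}\er_\rho(h)+O\bigl(\sqrt{(d+1)/m}\bigr),
\]
with an absolute implied constant.
\end{corollary}

\begin{proof}
The map $V_m$ is a maximum over the finitely many labellings allowed by the Borel set $\Tr(\C^+)$, so it is Borel.

Since $\C^+$ is a Borel-parameterized VC class, $U_{n,\rho}$ is universally measurable. The classical uniform law gives $\mathbb E\,U_{n,\rho}\le\eta_n$, where $\eta_n=O(\sqrt{(d+1)/n})$ \cite[Sections~2.6 and~2.14]{VdVW}. For $t\in\Tr(\C^+)$, let $u^+(t)$ and $u^-(t)$ be the supremum and infimum of $\er_\rho(h)$ over the $h\in\C^+$ that realize $t$. Define
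\[
u_n^+(t)=\int\max\{\er_w(h):h\in\C^+\text{ realizes }t\}\,d\rho^n(w).
\]
The integrand is Borel in $(t,w)$ because $\Tr(\C^+)$ is Borel. Thus $u_n^+$ is Borel. Since $|u_n^+-u^+|\le\eta_n\to0$, the function $u^+$ is Borel. The same argument applies to $u^-$. Writing $\delta$ for normalized Hamming distance, we have
\[
U_{m,\rho}(\bar x,\bar y)=\max_{\sigma:\,(\bar x,\sigma)\in\Tr(\C^+)}
\max\bigl\{u^+(\bar x,\sigma)-\delta(\sigma,\bar y),\ \delta(\sigma,\bar y)-u^-(\bar x,\sigma)\bigr\},
\]
which is Borel.

Finally, $\er_\rho(\mathsf A(s,\cdot))\le\inf_{h\in\C^+}\er_\rho(h)+2U_{m,\rho}(s)$. Taking expectations and using $\C\subseteq\C^+$ gives the bound.
\end{proof}

The envelope theorem also gives a converse to Gupta's bridge, up to inclusion of traces.

\begin{corollary}[Equivalent regularity hypotheses]\label{cor:equiv}
Let $\C$ be any class and let $d\in\N$. Suppose there is a class $\HH$ of VC dimension at most $d$ with $\Tr(\C)\subseteq\Tr(\HH)$ that has one of the following properties. Then there is such a class with all four.
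\begin{enumerate}[label=(\roman*)]
\item The bad events of $\HH$ are analytic.
\item $\HH$ is Borel-parameterized.
\item $\HH$ satisfies $\KWm$.
\item $\HH$ is well-behaved and has a Borel empirical risk minimizer.
\end{enumerate}
\end{corollary}

\begin{proof}
Properties (ii) and (iii) imply (i) by Proposition~\ref{prop:trace}. So does (iv), because $\Tr(\HH)$ is then the Borel set of samples on which the minimizer makes no mistake. Given (i), take an envelope $\HH^+$ from Theorem~\ref{thm:main}, with selector $L$. The class $\{L_s:s\in\Tr(\HH^+)\}$ is Borel-parameterized, has the same trace as $\HH^+$, and is its own envelope. Apply Proposition~\ref{prop:trace} and Corollary~\ref{cor:KW}.
\end{proof}

\section{Discussion and open problems}

\paragraph{Null measurability and Borel measurability.}
For Borel-parameterized VC classes, the learning guarantee obtained through completed measures also follows from the Krapp--Wirth framework applied to an envelope. Theorem~\ref{thm:sep} shows that the null-measurable condition of \cite{Gupta} does reach further once coanalytic parameter sets are allowed.

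\paragraph{Empirical risk minimization as a subroutine.}
Many learners call an empirical risk minimizer on finitely many subsamples and combine the results by a vote, as in \cite{HS}. For ordinary binary classification, running such a learner on the envelope makes it Borel. Any of its guarantees that depends only on the growth function or the Littlestone dimension is unchanged.

\paragraph{The role of effective methods.}
Theorem~\ref{thm:main} is a classical statement, but its proof uses the effective theory in two places. The set of unlabelled points in the basis theorem is $\Sigma^1_1(z)$, and therefore open in the Gandy--Harrington topology. Also, each sample has only countably many candidate $\Delta^1_1(z_s)$ solutions, which is what makes a Borel choice possible.

\begin{openproblem}[Rank of the selector]
Suppose $\C$ has VC dimension $d<\infty$ and Borel trace. Taking $R_0=\Tr(\C)$ in Theorem~\ref{thm:main} gives a Borel selector with values in the pointwise closure of $\C$. Can its Borel rank be bounded in terms of $d$ and the Borel rank of $\Tr(\C)$?
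\end{openproblem}

\begin{openproblem}[Scale-sensitive dimensions]
Does Theorem~\ref{thm:real} hold with pseudo-dimension replaced by the fat-shattering function? When can the enlarged real-valued class be given an exact Borel empirical risk minimizer?
\end{openproblem}

\appendix

\section{Descriptive-set-theoretic inputs}\label{app}

Besides the closure properties, Baire property, and universal measurability of analytic and coanalytic sets, we use the following published results. In the effective statements, $\X=\N^\N$ and $z\in\N^\N$.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Coding} \cite{Moschovakis,HKL}. There are a $\Sigma^1_1$ set $P\subseteq\N^\N\times\N\times\Z$ and $\Pi^1_1$ sets $Q\subseteq\N^\N\times\N\times\Z$ and $D\subseteq\N^\N\times\N$ with the following properties for each $z$. The sections $P^z_n$ list all $\Sigma^1_1(z)$ subsets of $\Z$. For $k\in D^z$ we have $P^z_k=Q^z_k$, and these sets list all $\Delta^1_1(z)$ subsets of $\Z$. This form is obtained by interleaving a universal $\Sigma^1_1$ set with the usual coding of $\Delta^1_1$ sets.

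In boldface form \cite[35.5]{Kechris}, for each Polish space $W$ there are a coanalytic set $I\subseteq2^\N$, an analytic set $P\subseteq2^\N\times W$, and a coanalytic set $Q\subseteq2^\N\times W$ such that $P_a=Q_a$ for $a\in I$, and these sections list all Borel subsets of $W$.

\item \emph{First reflection} \cite{HMS}, \cite[35.10]{Kechris}. A property $\Phi$ of subsets of $\Z$ is $\Pi^1_1(z)$ on $\Sigma^1_1(z)$ if $\{n:\Phi(U_n)\}$ is $\Pi^1_1(z)$ for every $\Sigma^1_1(z)$ set $U\subseteq\N\times\Z$. In that case, every $\Sigma^1_1(z)$ set satisfying $\Phi$ has a $\Delta^1_1(z)$ superset satisfying $\Phi$.

In boldface form, let $\Phi$ be a property of subsets of a Polish space $W$ such that $\{y:\Phi(U_y)\}$ is coanalytic for every Polish $Y$ and analytic $U\subseteq Y\times W$. Then every analytic set satisfying $\Phi$ has a Borel superset satisfying $\Phi$.

\item \emph{The Gandy--Harrington topology} \cite{HKL,Gao}. The topology $\tau_n$ refines the usual topology of $\X^n$ and is second countable and Baire. Each coordinate projection $(\X^n,\tau_n)\to(\X,\tau_1)$ is continuous and open. The set $\{x:\omega_1^{x,z}=\omega_1^z\}$ is a dense open Polish subspace of $(\X,\tau_1)$.

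\item \emph{Admissibility and the Spector--Gandy theorem} \cite{Barwise,Sacks}. Let $\kappa=\omega_1^z$ be the least ordinal not recursive in $z$. The set $\Adm=\mathrm L_\kappa[z]$ is admissible, so it satisfies $\Sigma_1$ collection and $\Sigma_1$ recursion. Its $\Sigma_1$ relations have $\Sigma_1$ uniformizations. A subset of $\N$ is $\Pi^1_1(z)$ if and only if it is $\Sigma_1$ over $\Adm$ with parameters, and it is $\Delta^1_1(z)$ if and only if it belongs to $\Adm$.

\item \emph{Category, uniformization, and separation} \cite[8.38, 8.41, 18.1, 19.1, 28.5]{Kechris}. All spaces here are Polish. A Baire measurable map has a continuous restriction to a comeager set. A finite product of nonmeager sets is nonmeager (Kuratowski--Ulam). An analytic relation has a uniformizing function measurable for the $\sigma$-algebra generated by the analytic sets (Jankov--von Neumann). If $Y$ is nonempty and perfect and each $O_n\subseteq Y^n$ is comeager, then some Cantor set in $Y$ has all its $n$-tuples of distinct points in $O_n$, for every $n$ (Mycielski). If coanalytic sets $U_k$, $k\in\N$, cover an analytic set $A$, then there are Borel sets $B_k\subseteq U_k$ that cover $A$ (Novikov).
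\end{enumerate}

\end{document}
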